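\documentclass[a4paper,reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathcal E}

\begin{document}

\title{Sharp limits for the reconstruction of a parabolic source from partial boundary measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how accurately the function $F$ in the source $F(x)G(x,t)$ of a parabolic Neumann problem can be recovered when the known factor $G$ may be chosen. The domain is bounded, of class $C^2$ and of dimension $N=2,3$, the heat capacity is Lipschitz, and $F$ is a priori bounded in $H^s$. Let $\delta$ be a small noise level, let $L=\log(1/\delta)$, and let the observation time satisfy $C/L\le T\le\delta^{-\kappa}$, with $C$ large and $\kappa>0$ small. For data on any open part of the boundary, the best worst-case $L^2$ error over all factors of norm at most $1/\delta$ is of order $(TL^{N+1})^{-s/N}$. One smooth positive factor attains this order for all such $\delta$, $T$ and all $s>0$. For sums of $R$ separated terms the best order is $(\min\{R,TL\}L^N)^{-s/N}$, and for data at one boundary point it is $(TL^2)^{-s/N}$. When $s\le1$, the minimizer of the $L^2$ Tikhonov functional attains these rates.
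\end{abstract}

\maketitle

\section{Introduction}
Diffusion erases the fine structure of a heat source before its signal reaches the boundary. The amount that is lost depends on the noise, on the duration of the experiment and on the way the source is excited. In this paper we find the smallest possible loss, up to constants, and construct excitations that achieve it.

Let $\Omega\subset\mathbb R^N$, $N=2,3$, be a bounded domain with $C^2$ boundary, let $\Gamma\subset\partial\Omega$ be nonempty and relatively open, and let $a$ be a positive Lipschitz function on $\overline\Omega$. Consider the problem
\begin{equation}\label{prb}
\begin{cases}
a(x)\partial_tu-\Delta u=F(x)G(x,t), & (x,t)\in\Omega\times(0,T),\\
u(x,0)=0, & x\in\Omega,\\
\partial_\nu u(x,t)=0, & (x,t)\in\partial\Omega\times(0,T).
\end{cases}
\end{equation}
The factor $G\in L^2(0,T;L^\infty(\Omega))$ is known. The function $F$ is to be found from the values of $u$ during $(0,T)$, measured either on $\Gamma$ or at finitely many boundary points.

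Sharma, Beilina and Sakthivel \cite{SBS} treat this problem by Tikhonov regularization. For small $T$ or a large regularization parameter $\gamma$, they bound the distance between two regularized minimizers by $C/\gamma$ times the distance between the data. The factor $G$ enters their estimate only through its norm, and the distance to the true source is not estimated. This leaves a natural question: what is the best error estimate that any factor in their class allows?

Earlier stability results mainly concern separated sources, $G=g(t)$. Choulli and Yamamoto \cite{CY} proved a logarithmic estimate from partial flux data for the Dirichlet problem. Kian, Sambou and Soccorsi \cite{KSS} obtained the rate $|\log\delta|^{-1/2}$ for $H^1$ sources in a waveguide, where $\delta$ is the size of the data error. Li, Li and Zhou \cite{LLZ} recently obtained $|\log\delta|^{-s/2}$ for sources with $s$ derivatives, even from thin observation sets. For $G=1$ and interior data, the cost estimates of Fern\'andez-Cara and Zuazua \cite{FZ} correspond by duality to the rate $|\log\delta|^{-s}$, so we do not regard the exponent $s$ for separated sources as new. For nonseparated factors, the Lipschitz estimate of Imanuvilov and Yamamoto \cite{IY} uses an additional measurement in all of $\Omega$ at a positive time. Rundell and Zhang \cite{RZ} studied uniqueness from isolated boundary points in a disc. Lower bounds obtained by counting the degrees of freedom in the data are due, for other inverse problems, to Mandache \cite{Ma} and to Koch, R\"uland and Salo \cite{KRS}. We follow that principle.

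Improving resolution by changing the excitation pattern is the idea of structured illumination \cite{Gu}. Liu and Ammari \cite{LA} analyse its resolution for multi-illumination imaging. In thermography, the usual resolution limit is proportional to $1/|\log\delta|$, and structured illumination is used in practice to pass it \cite{BMTH}. In \eqref{prb}, all patterns share one time interval, and the heat left by each of them disturbs the later measurements. To our knowledge, the gain that is possible under this constraint has not been determined before.

Suppose that $F$ is a priori bounded in $H^s(\Omega)$, that the noise level $\delta$ is small, and put $L=\log(1/\delta)$. We consider factors of norm at most $1/\delta$ and times $C/L\le T\le\delta^{-\kappa}$. The results are as follows.
\begin{itemize}
\item No factor and no reconstruction method gives a worst-case error below $c(TL^{N+1})^{-s/N}$, even when $\Gamma=\partial\Omega$.
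\item For every $\Gamma$, one smooth factor with $1\le G\le2$, independent of $\delta$, $T$ and $s$, attains this order. For fixed $T$, the best logarithmic exponent is therefore $3s/2$ in 2D and $4s/3$ in 3D.
\item The best order for sums of $R$ separated terms is $(\min\{R,TL\}L^N)^{-s/N}$. In particular, no fixed finite sum gives an exponent above $s$.
\item The best order from one boundary point is $(TL^2)^{-s/N}$. It is attained by a factor that depends on $T$ but not on $\delta$ or $s$. In 2D, one sensor can thus match the best order available from the whole boundary with a separated source.
\item For $s\le1$ and an initial guess in $H^s$, the Tikhonov minimizer attains these rates with the factors that we construct.
\end{itemize}

The paper is organized as follows. Section \ref{sec:an} contains the estimates for the direct problem and the lower bounds. Section \ref{sec:con} constructs the factors. Section \ref{sec:rec} derives the sharp rates and the error estimate for the Tikhonov minimizer. Section \ref{sec:end} concludes.

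\section{Analysis of the Direct Problem and Lower Bounds}\label{sec:an}

\subsection{Function Spaces}
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $|\cdot|$ for Euclidean norms. We put $\|G\|_*=\|G\|_{L^2(0,T;L^\infty(\Omega))}$. Sources and factors are real. A factor has \emph{rank at most $R$} if $G=\sum_{i=1}^Rg_i(t)b_i(x)$ with $g_i\in L^2(0,T)$ and $b_i\in L^\infty(\Omega)$. The following assumption is in force throughout.

\begin{assumption}
The set $\Omega\subset\mathbb R^N$, $N=2,3$, is a bounded connected $C^2$ domain, and $a$ is positive and Lipschitz on $\overline\Omega$. For fixed positive $s,M,d_1,d_2,d_3$, let
\[
\mathcal F=\{F\in L^2(\Omega):d_1\le F\le d_2,\ \|F\|\le d_3\},\qquad
\mathcal F_s=\{F\in\mathcal F:\|F\|_{H^s(\Omega)}\le M\}.
\]
Some constant function $F_c$ satisfies all these inequalities strictly.
\end{assumption}

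The set $\mathcal F$ is the admissible set of \cite{SBS}. For $f\in L^2(\Omega)$, let $u$ solve \eqref{prb} with $F=f$. Since $u\in L^2(0,T;H^2(\Omega))$ and $H^2(\Omega)\subset C(\overline\Omega)$, both of the following measurements are well defined:
\begin{itemize}
\item[(M1)] $Kf=u|_{\Gamma\times(0,T)}$, in the space $Y=L^2(\Gamma\times(0,T))$;
\item[(M2)] $Kf=(u(y_i,\cdot))_{i=1}^S$, in the space $Y=L^2(0,T)^S$, where $y_1,\dots,y_S\in\partial\Omega$.
\end{itemize}
We measure stability by
\[
\E(G,T,\delta)=\sup\{\|F-\bar F\|:\ F,\bar F\in\mathcal F_s,\ \|K(F-\bar F)\|_Y\le\delta\}.
\]
Two such sources are compatible with the same data at noise level $\delta$. Hence every reconstruction method has worst-case error at least $\E/2$.

Constants $c,C>0$ may depend on $\Omega$, $a$, $\Gamma$ and, where these occur, on $s,M,d_1,d_2,d_3$. Unless stated otherwise, they are independent of $T,L,\delta,R,S$. The symbol $\asymp$ denotes two-sided bounds with such constants.

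\subsection{Estimates for the Direct Problem}
The operator $A=-a^{-1}\Delta$ with domain $D(A)=\{w\in H^2(\Omega):\partial_\nu w=0\}$ is nonnegative and self-adjoint in $L^2(\Omega,a\,dx)$. Let $P_\Lambda$ be its spectral projector for $[0,\Lambda^2]$, and let $X_\Lambda$ be the range of $P_\Lambda$. Weyl's bound gives $\dim X_\Lambda\le C\Lambda^N$ for $\Lambda\ge1$. By interpolation, $D((1+A)^{s/2})=H^s(\Omega)$ for $0\le s\le1$. Let $p_t$ be the kernel of $e^{-tA}$ with respect to $a\,dx$. It has total mass one, and
\begin{equation}\label{duh}
u(x,t)=\int_0^t\int_\Omega p_{t-t'}(x,x')f(x')G(x',t')\,dx'dt'.
\end{equation}

We use three known results. First, the Neumann heat kernel satisfies two-sided Gaussian bounds \cite[Chapter 3]{GS}. With $\underline t=\min\{t,1\}$,
\begin{equation}\label{gauss}
c\,\underline t^{-N/2}e^{-C|x-x'|^2/t}\le p_t(x,x')\le C\,\underline t^{-N/2}e^{-c|x-x'|^2/t},
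\qquad x,x'\in\overline\Omega,\ t>0.
\end{equation}
Second, the local $W^{2,p}$ estimates with $p>N$ \cite{ADN} give the following bound after scaling. If $w$ is a finite sum of eigenfunctions, $x,x'\in\Omega$ and $|x-x'|\le\ell\le1$, then
\begin{equation}\label{lip}
|w(x)-w(x')|\le C\frac{|x-x'|}{\ell}\sup_{\Omega\cap B(x',2\ell)}\big(|w|+\ell^2|\Delta w|\big).
\end{equation}
Third, for a ball $\mathcal O\subset\Omega$ one has $\|w\|\le Ce^{C\Lambda}\|w\|_{L^2(\mathcal O)}$ on $X_\Lambda$. This follows from \cite[Theorem 1]{BM} with density $a$ and metric $aI$. By \cite{Mi}, every state $w\in L^2(\Omega)$ can therefore be driven to zero in time $\tau\le1$ by a control in $L^2(\mathcal O\times(0,\tau))$ of norm at most $e^{C/\tau}\|w\|$.

\begin{Lemma}\label{obs}
Let $0<\tau\le1$, $\Lambda\ge1$ and $v(t)=e^{-tA}v_0$ with $v_0\in H^1(\Omega)$. Then
\[
\|P_\Lambda v(\tau)\|\le\Lambda e^{C/\tau}\|v\|_{L^2(\Gamma\times(0,\tau))}.
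\]
\end{Lemma}

\begin{proof}
We use the usual extension of the domain. Push a compact part of $\Gamma$ outwards to obtain a $C^2$ domain $\Omega'\supset\Omega$ and a ball $\mathcal O\subset\Omega'\setminus\overline\Omega$. Extend $a$ as a positive Lipschitz function. Extend $w=P_\Lambda v(\tau)$ to $\Omega'$ with $H^1$ norm at most $C\Lambda\|w\|$.

By null controllability in $\Omega'$, there is a solution of the adjoint Neumann problem
\[
-a\partial_t\lambda-\Delta\lambda=\psi1_{\mathcal O},\qquad\lambda(\tau)=w,\quad\lambda(0)=0,
\]
with $\|\psi\|_{L^2}\le\Lambda e^{C/\tau}\|w\|$. The energy estimate gives a bound of the same form for $\lambda$ in $L^2(0,\tau;H^2(\Omega'))$. Green's formula in $\Omega$ yields
\[
\int_\Omega aw^2\,dx=\int_\Omega av(\tau)w\,dx=-\int_0^\tau\int_\Gamma v\,\partial_\nu\lambda\,d\sigma dt.
\]
The trace theorem completes the proof.
\end{proof}

The next lemma recovers the low modes of a pulse without any knowledge of the earlier temperature.

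\begin{Lemma}\label{pulse}
Fix $B\ge1$. Let $0<\tau\le1$ and $\Lambda=B/\tau$. Let $\rho\ge0$ be bounded and supported in $[\tau,2\tau]$. Suppose that
\[
a\partial_tv-\Delta v=\rho(t)\psi(x)+r(x,t)\quad\text{in }\Omega\times(0,3\tau),
\]
where $\psi$ and $r$ are square integrable, $\partial_\nu v=0$, and $v(0)\in H^1(\Omega)$ is arbitrary. Then, with $C$ depending also on $B$,
\[
\Big(\int\rho\,dt\Big)\|P_\Lambda(a^{-1}\psi)\|\le e^{C/\tau}\big(\|v\|_{L^2(\Gamma\times(0,3\tau))}+\|r\|_{L^2(\Omega\times(0,3\tau))}\big).
\]
\end{Lemma}

\begin{proof}
The solution with source $r$ and zero initial value has a trace of norm at most $C\|r\|_{L^2}$. After subtracting it, we may assume $r=0$. Then
\[
v(3\tau)-e^{-2\tau A}v(\tau)=\Big(\int\rho(t)e^{-(3\tau-t)A}dt\Big)a^{-1}\psi.
\]
On $X_\Lambda$, the operator in parentheses is at least $e^{-2B^2/\tau}\int\rho\,dt$. Apply $P_\Lambda$, and use Lemma \ref{obs} on $(0,\tau)$ and on $(2\tau,3\tau)$.
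\end{proof}

\subsection{Instability Analysis for the Inverse Problem}
Fix a closed cube $D\subset\Omega$. Functions on $D$ are extended by zero. We begin with a standard argument from the theory of widths \cite{Pi}.

\begin{Lemma}\label{bump}
If $\|Kf\|_Y\le\delta\|f\|$ on a subspace $V\subset L^2(D)$ of codimension at most $n$, where $n\ge1$, then $\E(G,T,\delta)\ge cn^{-s/N}$.
\end{Lemma}

\begin{proof}
Divide $D$ into $k^N$ equal cubes, where $k=\lceil(2n)^{1/N}\rceil$. In each cube place a translated and dilated copy $\psi_i$ of one smooth bump of height one. Let $\xi$ be an extreme point of the polytope
\[
\Big\{\xi\in[-1,1]^{k^N}:\sum\xi_i\psi_i\in V\Big\}.
\]
At most $n$ coordinates of $\xi$ lie in $(-1,1)$. Otherwise $\xi$ could be moved in two opposite directions within the polytope. Hence at least half of the coordinates equal $\pm1$.

The function $f=\eta k^{-s}\sum\xi_i\psi_i$ satisfies $\|f\|_{L^\infty}\le\eta$ and $\|f\|\ge c\eta k^{-s}$. Interpolation between integer orders gives $\|f\|_{H^s}\le C\eta$. For a fixed small $\eta$ we have $F_c+f\in\mathcal F_s$ and $\|f\|\le1$. The pair $F_c+f$, $F_c$ proves the claim.
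\end{proof}

\begin{Theorem}\label{lower}
There are $c,\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$, $L=\log(1/\delta)$, $0<T\le1/\delta$ and $\|G\|_*\le1/\delta$. In case {\rm(M2)}, let also $S\le1/\delta$.
\begin{itemize}
\item[(a)] For {\rm(M1)}, $\E(G,T,\delta)\ge c(1+TL^{N+1})^{-s/N}$.
\item[(b)] For {\rm(M1)} and $G$ of rank at most $R$, $\E(G,T,\delta)\ge c(RL^N)^{-s/N}$.
\item[(c)] For {\rm(M2)}, $\E(G,T,\delta)\ge c(1+STL^2)^{-s/N}$.
\item[(d)] For both measurements, $\E(G,T,\delta)\ge c$ if $T\le c/L$.
\end{itemize}
\end{Theorem}

\begin{proof}
In both cases $\|Kf\|_Y\le Ce^L\sup_{\partial\Omega\times(0,T)}|u|$. By Lemma \ref{bump}, it suffices to find a subspace of $L^2(D)$ of the appropriate codimension on which
\begin{equation}\label{small}
|u|\le Ce^{-5L/2}\|f\|\quad\text{on }\partial\Omega\times(0,T).
\end{equation}

By \eqref{gauss}, there is $c_1>0$ such that $p_t(x,x')\le Ce^{-c_1/\tau}$ for $x\in\partial\Omega$, $x'\in D$ and $t\le2\tau\le2$. Take $\tau=c_1/(4L)$. On the boundary, the part of \eqref{duh} generated within the last $2\tau$ units of time is at most $Ce^{-3L}\|f\|$. If $T\le2\tau$, then \eqref{small} holds on all of $L^2(D)$, which proves (d).

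For (a), put $\Lambda^2=10L/\tau$, so that $\Lambda\le CL$. Define
\[
V=\{f\in L^2(D):P_\Lambda u(j\tau)=0\text{ for all integers }1\le j\le T/\tau\}.
\]
Its codimension is at most $CTL^{N+1}$. Let $f\in V$. Times $t<2\tau$ have already been treated. For $(j+1)\tau\le t<(j+2)\tau$, the solution is the sum of $e^{-(t-j\tau)A}u(j\tau)$ and a recent part estimated above. We have
\[
\|u(j\tau)\|\le C\sqrt T\,\|G\|_*\|f\|\le Ce^{3L/2}\|f\|,
\]
and \eqref{gauss} gives $\|e^{-\tau A/2}\|_{L^2\to L^\infty}\le C\tau^{-N/4}$. Therefore
\[
\|e^{-(t-j\tau)A}u(j\tau)\|_{L^\infty}\le C\tau^{-N/4}e^{-\tau\Lambda^2/2}e^{3L/2}\|f\|\le Ce^{-3L}\|f\|.
\]
This proves \eqref{small} on $V$, and hence (a).

If $G=\sum_{i\le R}g_ib_i$, the conditions $P_\Lambda(a^{-1}fb_i)=0$ for $i\le R$ imply $P_\Lambda u\equiv0$. Thus $V$ has codimension at most $CRL^N$, and (b) follows.

For (c), let $x\in\partial\Omega$ and $x'\in D$. The eigenfunction expansion shows that $p_z(x,x')$ is holomorphic for $\operatorname{Re}z>0$ and that
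\[
|p_z(x,x')|^2\le p_{\operatorname{Re}z}(x,x)\,p_{\operatorname{Re}z}(x',x').
\]
On the disc $|z-t|<t/2$ it is therefore bounded by $C\underline t^{-N/2}$. On the real diameter of this disc, \eqref{gauss} supplies the additional factor $e^{-c/t}$. The two-constants theorem gives $|p_z(x,x')|\le Ce^{-c/t}$ for $|z-t|\le t/4$, with a smaller $c$. By Cauchy's inequality,
\[
|\partial_t^kp_t(x,x')|\le Ck!(4/t)^ke^{-c/t}\le C^{k+1}k!^2.
\]
All these derivatives tend to zero as $t\to0$. We may thus differentiate \eqref{duh} and obtain
\[
|\partial_t^ku(x,t)|\le C_1^{k+1}k!^2e^{3L/2}\|f\|.
\]
Take $k=\lceil4L\rceil$ and $\tau'=1/(eC_1k)$. Impose $\partial_t^lu(y_i,j\tau')=0$ for $0\le l<k$, $i\le S$ and $1\le j\le T/\tau'$. These are at most $CSTL^2$ linear conditions, and they hold automatically for $j=0$. Taylor's formula gives
\[
|u(y_i,t)|\le C_1(C_1k\tau')^ke^{3L/2}\|f\|\le C_1e^{-5L/2}\|f\|.
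\]
This is \eqref{small} at the observation points, which is all that (M2) requires.
\end{proof}

\begin{Remark}
Some bound on $\|G\|_*$ is necessary, because multiplying $G$ by a constant is equivalent to dividing the noise by it. Every fixed factor satisfies our bound for small $\delta$. Part {\rm(d)} shows that very short experiments cannot recover $F$, although the regularized minimizers of \cite{SBS} are very stable for small $T$.
\end{Remark}

\section{Construction of Optimal Source Factors}\label{sec:con}
We construct factors for which
\begin{equation}\label{res}
|(f,\phi)|\le e^{C_*L}\|Kf\|_Y\|\phi\|+C_*n^{-1/N}\|f\|\,\|\phi\|_{H^1}
\quad\text{for all }f\in L^2(\Omega),\ \phi\in H^1(\Omega).
\end{equation}
In this section $L$ is a free parameter, and $n$ will match the codimensions in Theorem \ref{lower}.

\subsection{Spatial Patterns}
We first interpolate on a sparse set by low modes. For related results on closed manifolds, see \cite{OP}.

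\begin{Lemma}\label{interp}
There is $B_0\ge1$ with the following property. Let $0<\ell\le1$, let the points $x_i\in\Omega$ have mutual distances at least $\ell$, and let $\xi=(\xi_i)$ be real. Then there is $w\in X_{B_0/\ell}$ such that $\|w\|\le C\ell^{N/2}|\xi|$ and
\begin{equation}\label{osc}
\sum_i\sup_{\Omega\cap B(x_i,r)}|w-\xi_i|^2\le C(r/\ell)^2|\xi|^2,\qquad0<r\le\ell.
\end{equation}
\end{Lemma}

\begin{proof}
Jensen's inequality gives $|e^{-tA}g|^2\le e^{-tA}(g^2)$. Together with \eqref{gauss} and the separation of the points, this yields
\begin{equation}\label{samp}
\sum_i\sup_{\Omega\cap B(x_i,2\ell)}|e^{-tA}g|^2\le Ct^{-N/2}\|g\|^2,\qquad0<t\le\ell^2.
\end{equation}

Put $U_i=\Omega\cap B(x_i,\ell/2)$ and $g=\sum\xi_i1_{U_i}$, so that $\|g\|^2\le C\ell^N|\xi|^2$. Let $t=\theta^2\ell^2$ with $0<\theta<1$. For $x\notin U_i$, \eqref{gauss} gives
\[
p_t(x_i,x)\le C\theta^{-N}e^{-c/\theta^2}\ell^{-N}e^{-c|x-x_i|^2/\ell^2}.
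\]
Since $g=\xi_i$ on $U_i$ and the kernel has mass one,
\[
\sum_i|e^{-tA}g(x_i)-\xi_i|^2\le2\sum_i\int_{\Omega\setminus U_i}p_t(x_i,x)(g^2+\xi_i^2)\,a\,dx\le C\theta^{-N}e^{-c/\theta^2}|\xi|^2.
\]
Fix $\theta$ so that the right side is at most $|\xi|^2/16$. With $\Lambda=B_0/\ell$, estimate \eqref{samp} at time $t/2$ gives
\[
\sum_i|(I-P_\Lambda)e^{-tA}g(x_i)|^2\le C\theta^{-N}e^{-\theta^2B_0^2}|\xi|^2.
\]
Fix $B_0$ so that this is also at most $|\xi|^2/16$.

Set $W\xi=P_\Lambda e^{-tA}g$. The matrix $\xi\mapsto(W\xi(x_i))_i$ is within $1/2$ of the identity. Hence there is $w=W\xi'$ with $|\xi'|\le2|\xi|$ and $w(x_i)=\xi_i$ for all $i$. It satisfies the required $L^2$ bound.

Since $w\in X_{B_0/\ell}$, both $w$ and $\ell^2Aw$ are images under $e^{-\ell^2A}$ of functions of norm at most $C\|w\|$. By \eqref{samp},
\[
\sum_i\sup_{\Omega\cap B(x_i,2\ell)}\big(|w|+\ell^2|\Delta w|\big)^2\le C|\xi|^2.
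\]
Now \eqref{osc} follows from \eqref{lip}.
\end{proof}

Fix a nonnegative $\chi\in C_c^\infty((-1,1)^N)$ with $\sum_{\alpha\in\mathbb Z^N}\chi(x-\alpha)=1$. For $0<\tau\le1$ and an integer $m\ge1$, put $h=\tau/m$ and $\chi_\alpha(x)=\chi(x/h-\alpha)$. The \emph{patterns of scale $\tau$ and order $m$} are
\[
b_\beta=\sum_{\alpha\equiv\beta\ (\mathrm{mod}\ m)}\chi_\alpha,\qquad\beta\in\{0,\dots,m-1\}^N.
\]
Each is a lattice of spots of width about $h$ and spacing $\tau$. There are $m^N$ patterns, and their sum is one.

\begin{Lemma}\label{pat}
Let $\Lambda=2B_0/\tau$, $f\in L^2(\Omega)$ and $\varepsilon=\max_\beta\|P_\Lambda(a^{-1}fb_\beta)\|$. Then
\[
|(f,\phi)|\le Cm^N\varepsilon\|\phi\|+Ch\|f\|\,\|\phi\|_{H^1},\qquad\phi\in H^1(\Omega).
\]
\end{Lemma}

\begin{proof}
For $w\in X_\Lambda$ we have
\begin{equation}\label{test}
|(f,b_\beta w)|\le C\varepsilon\|w\|.
\end{equation}
Summing over $\beta$ gives $|(f,P_\Lambda\phi)|\le Cm^N\varepsilon\|\phi\|$. The remainder $\psi=\phi-P_\Lambda\phi$ satisfies
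\[
\|\psi\|\le C\|\phi\|,\qquad\|\psi\|\le C\tau\|\phi\|_{H^1},\qquad\|\psi\|_{H^1}\le C\|\phi\|_{H^1}.
\]
This settles the case $m<8$, so let $m\ge8$.

Extend $\psi$ to $\mathbb R^N$ by an operator bounded in both $L^2$ and $H^1$. Let $\xi_\alpha$ be its mean over $Q_\alpha=h\alpha+(-h,h)^N$. We retain only the indices for which $Q_\alpha$ meets $\Omega$. The Poincar\'e and Cauchy--Schwarz inequalities give
\[
\Big\|\psi-\sum\xi_\alpha\chi_\alpha\Big\|\le Ch\|\phi\|_{H^1},\qquad h^N\sum\xi_\alpha^2\le C\|\psi\|^2.
\]
Choose $x_\alpha\in Q_\alpha\cap\Omega$. Points in the same class $\beta$ have mutual distances at least $\ell=\tau/2$. Moreover, $Q_\alpha\subset B(x_\alpha,4h)$ and $4h\le\ell$. Apply Lemma \ref{interp} to each class to obtain $w_\beta\in X_\Lambda$. By \eqref{osc},
\[
\Big\|\sum_\alpha\xi_\alpha\chi_\alpha-\sum_\beta b_\beta w_\beta\Big\|^2\le Ch^Nm^{-2}\sum\xi_\alpha^2\le Cm^{-2}\|\psi\|^2\le Ch^2\|\phi\|_{H^1}^2.
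\]
Also $\sum\|w_\beta\|^2\le C\tau^N\sum\xi_\alpha^2\le Cm^N\|\phi\|^2$, so that $\sum\|w_\beta\|\le Cm^N\|\phi\|$. Applying \eqref{test} to each $w_\beta$ finishes the proof.
\end{proof}

\subsection{Measurements on a Part of the Boundary}
By Lemma \ref{pulse}, one pattern can be read in time about $1/L$ at cost $e^{CL}$. The interval $(0,T)$ thus has room for about $TL$ patterns. To serve every $L$ with the same factor, we superpose pulse trains of all scales on the whole time axis.

\begin{Theorem}\label{patch}
Consider {\rm(M1)}. There are a constant $C_*$ and a factor $G_*\in C^\infty(\overline\Omega\times[0,\infty))$ with $1\le G_*\le2$ such that \eqref{res} holds with $n=TL^{N+1}$ whenever
\[
L\ge1,\qquad6/L\le T\le e^L.
\]
For such $L,T$ and every integer $R\ge1$, there is also a smooth factor of rank at most $R$, with values in $[1,2]$, for which \eqref{res} holds with $n=\min\{R,TL\}L^N$. This factor depends on $L$, $T$ and $R$.
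\end{Theorem}

\begin{proof}
\emph{Step 1: the factor.} Let $q\ge25$ be an integer to be fixed, and put $\tau_k=q^{-k}$ for $k\ge1$. For $j\ge0$, define a cell of level $k$ and a short interval inside it by
\[
I_{k,j}=[6j\tau_k,6(j+1)\tau_k),\qquad Z_{k,j}=(6j+4)\tau_k+[0,\tau_k^2].
\]
Call $I_{k,j}$ \emph{free} if it meets no $Z_{i,l}$ with $i<k$.

Let $T\ge6\tau_k$. At least $T/(12\tau_k)$ cells of level $k$ lie in $[0,T]$. For each $i$, at most $T/(4\tau_i)$ of the intervals $Z_{i,l}$ meet $[0,T]$. The number of cells of level $k$ in $[0,T]$ that are not free is therefore at most
\[
\sum_{i<k}\frac{T}{4\tau_i}\Big(\frac{\tau_i^2}{6\tau_k}+2\Big)\le\frac{T}{(q-1)\tau_k}.
\]
Hence $[0,T]$ contains at least $T/(24\tau_k)$ free cells of level $k$, and in particular at least one.

List the patterns of scale $\tau_k$ and order $1$, then those of order $2$, then those of order $4$, and so on. Assign them in this order to the successive free cells of level $k$. Write $b_{k,j}$ for the pattern assigned to $I_{k,j}$. Fix a nonzero $\rho\in C_c^\infty(0,1)$ with $0\le\rho\le1$, and set
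\begin{equation}\label{Gstar}
G_*(x,t)=1+\sum_{k\ge1}e^{-1/\tau_k}\sum_{j:\,I_{k,j}\text{ free}}\rho\Big(\frac{t-(6j+4)\tau_k}{\tau_k^2}\Big)b_{k,j}(x).
\end{equation}
The pulses of one level have disjoint supports, so $1\le G_*\le2$. The order of $b_{k,j}$ is at most $j+1$. On a bounded time interval, each derivative of the $k$th term is thus bounded by $e^{-1/\tau_k}$ times a fixed polynomial in $1/\tau_k$. Consequently $G_*$ is smooth.

\emph{Step 2: reading one cell.} Choose $k\ge1$ with $L\le1/\tau_k\le qL$. Write $\tau=\tau_k$ and $\Lambda=2B_0/\tau$, and note that $T\ge6\tau$. Consider a free cell of level $k$ in $[0,T]$, with left endpoint $t_0$ and pattern $b$. Put
\[
v(t)=u(t_0+3\tau+t)-u(t_0+t),\qquad0<t<3\tau.
\]
The constant term of \eqref{Gstar} cancels in this difference, and the levels $i<k$ vanish on the cell. Hence
\[
a\partial_tv-\Delta v=e^{-1/\tau}\rho\big((t-\tau)/\tau^2\big)fb+r,\qquad|r|\le2e^{-q/\tau}|f|,
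\]
where $r$ comes from the levels $i>k$. Lemma \ref{pulse} gives
\begin{equation}\label{cell}
\|P_\Lambda(a^{-1}fb)\|\le e^{C_2/\tau}\big(\|Kf\|_Y+e^{-q/\tau}\|f\|\big).
\end{equation}
The constant $C_2$ does not depend on $q$. We now fix $q\ge\max\{25,C_2+4\}$.

\emph{Step 3: combining the cells.} Let $m$ be the largest power of two such that all patterns of scale $\tau$ and order $m$ are assigned to cells in $[0,T]$. Step 1 gives
\[
cT/\tau\le m^N\le T/\tau.
\]
Since $T\le e^{1/\tau}$, both $m^N$ and $h^{-1}=m/\tau$ are at most $e^{2/\tau}$. In particular $m^Ne^{(C_2-q)/\tau}\le h$. Lemma \ref{pat} and \eqref{cell} now yield
\[
|(f,\phi)|\le Ce^{(C_2+2)/\tau}\|Kf\|_Y\|\phi\|+Ch\|f\|\,\|\phi\|_{H^1}.
\]
As $1/\tau\le qL$ and $h^{-N}\ge cTL^{N+1}$, this is \eqref{res}.

For the last assertion, let $m'\le m$ be the largest power of two with $(m')^N\le R$. Then $(m')^N\ge c\min\{R,TL\}$. In \eqref{Gstar}, keep only the constant term and the pulses of level $k$ whose patterns have order $m'$. These patterns sum to one, so the resulting factor has rank at most $R$. Steps 2 and 3 apply with $r=0$ and with $m'$ in place of $m$.
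\end{proof}

\begin{Remark}
As $q\to\infty$, the factor $G_*$ tends to $1$ in $C^\infty$ on bounded time intervals. At the price of a larger $C_*$, it can therefore be taken to be an arbitrarily small smooth perturbation of $G=1$ on a given time interval.
\end{Remark}

\subsection{Measurements at One Boundary Point}
Fix $y\in\partial\Omega$. Lemma \ref{obs} is not available for one point, so we separate the signals by their time frequencies. For $z\in\mathbb C\setminus(-\infty,0]$, define $\Phi(z,\cdot)\in L^2(\Omega)$ by
\[
\big[(A+z)^{-1}(a^{-1}f)\big](y)=\int_\Omega\Phi(z,x)f(x)\,dx.
\]
This is possible because $D(A)\subset C(\overline\Omega)$. For $z>0$ we have $\Phi(z,x)=\int_0^\infty e^{-zt}p_t(y,x)\,dt$. The resolvent identity gives
\[
\Phi(z,\cdot)=\Phi(1,\cdot)+(1-z)(A+z)^{-1}\Phi(1,\cdot).
\]
The last term is holomorphic in $z$ with values in $D(A)$. Thus $\Phi$ is continuous in $x\in\Omega$ and holomorphic in $z$, and
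\begin{equation}\label{Phi}
|\Phi(z,x)-\Phi(1,x)|\le C|z|\quad\text{for }|z|\ge1,\ |\arg z|\le3\pi/4.
\end{equation}
A single value $\Phi(i\omega,x)$ might vanish. The next lemma shows that a suitable group of frequencies still carries $L$ independent numbers from every point $x$.

\begin{Lemma}\label{group}
There is an integer $B_1\ge1$ with the following property. Let $L\ge2$ be an integer. Let $\Sigma\subset[L^2,\frac{11}{10}L^2]$ be an arithmetic progression with $B_1L$ terms and step at least $L/(40B_1)$. Then, for all $x\in\Omega$ and $\xi\in\mathbb C^L$,
\[
\max_{\omega\in\Sigma}\Big|\Phi(i\omega,x)\sum_{l=0}^{L-1}\xi_l(i\omega/L^2)^l\Big|\ge e^{-CL}|\xi|.
\]
\end{Lemma}

\begin{proof}
Assume $|\xi|=1$ and put $\Pi(z)=\sum\xi_lz^l$. The lower bound in \eqref{gauss}, used for $1/L\le t\le2/L$, gives $\Phi(L^2,x)\ge e^{-CL}$. Consider
\[
H(z)=\Pi(z)\frac{\Phi(L^2z,x)}{\Phi(L^2,x)}\quad\text{on }U=\{1/4<|z|<2,\ |\arg z|<3\pi/4\}.
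\]
By \eqref{Phi}, $|H|\le e^{C_3L}$ on $U$. On $[1/2,1]$ the quotient is at least one, because $\Phi(\cdot,x)$ decreases on $(0,\infty)$. The Bernstein--Walsh inequality gives $\max_{[1/2,1]}|\Pi|\ge e^{-CL}$.

Let $I$ be the segment $i[1,11/10]$. The two-constants theorem in $U\setminus I$ gives a fixed $\theta\in(0,1)$ such that
\[
\max_{[1/2,1]}|H|\le\big(\max_I|H|\big)^\theta e^{(1-\theta)C_3L}.
\]
Hence $\max_I|H|\ge e^{-C_4L}$. The constants $C_3$ and $C_4$ do not depend on $B_1$.

Interpolate $H$ by a polynomial at the $k=B_1L$ nodes $i\omega/L^2\in I$, $\omega\in\Sigma$. The disc $|z-i|\le1/2$ lies in $U$. Its boundary has distance $2/5$ from $I$, while $I$ has length $1/10$. Hermite's formula therefore bounds the interpolation error on $I$ by $2e^{C_3L}4^{-k}$. Fix $B_1$ so that this is at most $\frac12e^{-C_4L}$.

The spacing of the nodes is at least $1/(40k)$. On $I$, the sum of the moduli of the Lagrange polynomials is thus at most
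\[
\sum_{j=0}^{k-1}\frac{(4k)^{k-1}}{j!\,(k-1-j)!}\le(8e)^k.
\]
It follows that $|H|\ge\frac12(8e)^{-k}e^{-C_4L}$ at some node. Multiplying by $\Phi(L^2,x)$ proves the lemma.
\end{proof}

\begin{Lemma}\label{demod}
Let $\omega_0=4\pi/T$ and $G=\sum_{\eta\in\omega_0\mathbb Z}G_\eta(x)e^{i\eta t}$, where $\sum\|G_\eta\|_{L^\infty}\le2$. For every $\omega\in\omega_0\mathbb Z$ with $\omega\ge1$,
\[
\Big|\int_\Omega fG_\omega\Phi(i\omega,x)\,dx\Big|\le(2/T)^{1/2}\|u(y,\cdot)\|_{L^2(0,T)}+Ce^{-cT\omega}\|f\|.
\]
\end{Lemma}

\begin{proof}
We use an iterated convolution as a time window, as in \cite[Section 1.3]{Ho}. Put $t_1=T/2$ and $k=\lfloor t_1\omega/(2e)\rfloor$. Since $t_1\omega\ge2\pi$, we have $k\ge1$. Let $\varrho$ be the convolution of the uniform probability density on $[0,t_1]$ with $k$ uniform probability densities on $[0,t_1/k]$. It is supported in $[0,T]$ and satisfies $\|\varrho\|_{L^2}\le t_1^{-1/2}$. Its Laplace transform is
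\[
\widehat\varrho(z)=\frac{1-e^{-t_1z}}{t_1z}\Big(\frac{1-e^{-t_1z/k}}{t_1z/k}\Big)^k.
\]
This vanishes at the nonzero points of $i\omega_0\mathbb Z$. Since $e^{-it_1\omega}=1$, it also satisfies
\[
|\widehat\varrho(\mu+i\omega)|\le\frac{\mu e^{-k}}{|\mu+i\omega|},\qquad\mu\ge0.
\]

For $\mu>0$ and $\eta\in\omega_0\mathbb Z$,
\[
\int_0^T\varrho(t)e^{-i\omega t}\int_0^te^{-\mu(t-t')}e^{i\eta t'}dt'\,dt-\frac{1_{\{\eta=\omega\}}}{\mu+i\omega}=-\frac{\widehat\varrho(\mu+i\omega)}{\mu+i\eta}.
\]
The modulus of the left side is therefore at most $2e^{-k}/(1+\mu)$. By continuity, this bound also holds at $\mu=0$. Apply the spectral theorem and sum over $\eta$ to get
\[
\Big\|\int_0^T\varrho(t)e^{-i\omega t}u(t)\,dt-(A+i\omega)^{-1}(a^{-1}fG_\omega)\Big\|_{D(A)}\le Ce^{-k}\|f\|.
\]
Evaluation at $y$ gives the result.
\end{proof}

\begin{Theorem}\label{point}
Consider {\rm(M2)} with the single point $y$. There are constants $C_0,C_*$ with the following property. For every $T>0$ there is a factor $G^y\in C^\infty([0,T];L^\infty(\Omega))$ with $1\le G^y\le2$ such that \eqref{res} holds with $n=TL^2$ whenever
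\begin{equation}\label{range}
L\ge C_0,\qquad C_0/L\le T\le e^L.
\end{equation}
\end{Theorem}

\begin{proof}
Condition \eqref{range} is preserved when $L$ increases. It is thus enough to treat the powers of two that satisfy it, which we call levels. We take $C_0$ large. The other constants in this proof do not depend on $C_0$.

For a level $L$, put $\sigma=\lfloor L/(20B_1\omega_0)\rfloor$. Then $\sigma\ge1$ and $\sigma\asymp TL$. Divide the first $\sigma B_1L$ points of $\omega_0\mathbb Z\cap[L^2,\infty)$ into $\sigma$ progressions $\Sigma$ of step $\sigma\omega_0$. Each progression satisfies the hypotheses of Lemma \ref{group}. Different levels use disjoint frequencies, and level $L$ uses at most $e^{2L}$ of them.

Divide a fixed cube containing $\Omega$ into $\lfloor(\sigma L)^{1/N}\rfloor^N$ equal cubes. Their side satisfies $h\asymp(TL^2)^{-1/N}$. Label their indicator functions as $\psi_{\Sigma,l}$, $0\le l<L$, and use the zero function for any spare labels. For each $\Sigma$ and each $x\in\Omega$, solve
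\begin{equation}\label{code}
\sum_{\omega\in\Sigma}(i\omega/L^2)^l\,\Phi(i\omega,x)g_\omega(x)=\psi_{\Sigma,l}(x),\qquad0\le l<L.
\end{equation}
By Lemma \ref{group}, the matrix of this system has full row rank and smallest singular value at least $e^{-CL}$. The solution of least norm is measurable in $x$ and satisfies $\|g_\omega\|_{L^\infty}\le e^{C_5L}$. Put $\epsilon_L=e^{-(C_5+3)L}$ and
\[
G^y(x,t)=\frac32+\sum_{\text{levels }L}\epsilon_L\sum_{\omega\text{ of level }L}2\operatorname{Re}\big(g_\omega(x)e^{i\omega t}\big).
\]
The $L^\infty$ norms of the nonconstant Fourier coefficients have sum at most $2\sum_Le^{-L}\le1/2$. Hence $1\le G^y\le2$, and Lemma \ref{demod} applies. The series also converges uniformly after any number of time derivatives.

For $\omega$ of level $L$, the coefficient of $e^{i\omega t}$ is $\epsilon_Lg_\omega$. Multiply \eqref{code} by $f$, integrate, and use Lemma \ref{demod} together with $T\ge1/L$. This gives
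\[
|(f,\psi_{\Sigma,l})|\le e^{C_6L}\big(\|Kf\|_Y+e^{-c_2TL^2}\|f\|\big).
\]
Extend $\phi\in H^1(\Omega)$ as in Lemma \ref{pat} and replace it by its mean on each small cube. The $L^2$ error is at most $Ch\|\phi\|_{H^1}$. The moduli of the means have sum at most $Ch^{-N}\|\phi\|\le e^{2L}\|\phi\|$. Therefore
\[
|(f,\phi)|\le e^{(C_6+2)L}\big(\|Kf\|_Y+e^{-c_2C_0L}\|f\|\big)\|\phi\|+Ch\|f\|\,\|\phi\|_{H^1}.
\]
Take $C_0$ so large that $c_2C_0\ge C_6+3$ and that \eqref{range} implies $h\ge e^{-L}$. Then \eqref{res} follows.
\end{proof}

\begin{Remark}
Letting $L\to\infty$ in \eqref{res} shows that, with the factor $G^y$, one sensor determines every $F\in L^2(\Omega)$. This holds even in a ball with $a=1$. In that case a factor $g(t)$ hides every source that is odd with respect to a hyperplane through the centre and the sensor.
\end{Remark}

\section{Reconstruction of the Source Term}\label{sec:rec}

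\subsection{Stability Analysis for the Inverse Problem}
\begin{Lemma}\label{frac}
Suppose that \eqref{res} holds with $n\ge1$. For $0<s\le1$, $f\in L^2(\Omega)$ and $\phi\in H^s(\Omega)$,
\begin{equation}\label{ress}
|(f,\phi)|\le Ce^{C_*L}\|Kf\|_Y\|\phi\|+Cn^{-s/N}\|f\|\,\|\phi\|_{H^s}.
\end{equation}
For every $s>0$ and $f\in H^s(\Omega)$,
\begin{equation}\label{stab}
\|f\|\le Ce^{C_*L}\|Kf\|_Y+Cn^{-s/N}\|f\|_{H^s}.
\end{equation}
\end{Lemma}

\begin{proof}
Put $h=n^{-1/N}$. For $s\le1$, the function $\phi_1=P_{1/h}\phi$ satisfies
\[
\|\phi_1\|\le C\|\phi\|,\qquad\|\phi-\phi_1\|+h\|\phi_1\|_{H^1}\le Ch^s\|\phi\|_{H^s}.
\]
Applying \eqref{res} to $\phi_1$ gives \eqref{ress}. The choice $\phi=f$ gives \eqref{stab} for $s\le1$. For $s>1$, combine the case $s=1$ with $\|f\|_{H^1}\le C\|f\|^{1-1/s}\|f\|_{H^s}^{1/s}$ and Young's inequality.
\end{proof}

\begin{Theorem}\label{main}
There are $C,\kappa,\delta_0>0$ such that the following holds whenever
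\begin{equation}\label{final}
0<\delta\le\delta_0,\qquad L=\log(1/\delta),\qquad C/L\le T\le\delta^{-\kappa}.
\end{equation}
All infima are taken over factors with $\|G\|_*\le1/\delta$.
\begin{itemize}
\item[(a)] For {\rm(M1)},
\[
\inf_G\E(G,T,\delta)\asymp\E(G_*,T,\delta)\asymp(TL^{N+1})^{-s/N}.
\]
\item[(b)] For {\rm(M1)} and every integer $R\ge1$,
\[
\inf_{\operatorname{rank}G\le R}\E(G,T,\delta)\asymp\big(\min\{R,TL\}L^N\big)^{-s/N}.
\]
\item[(c)] For {\rm(M2)} with one point $y$,
\[
\inf_G\E(G,T,\delta)\asymp\E(G^y,T,\delta)\asymp(TL^2)^{-s/N}.
\]
\end{itemize}
\end{Theorem}

\begin{proof}
The lower bounds follow from Theorem \ref{lower}. For (b), we use both (a) and (b) of that theorem.

For the upper bounds, write the asserted rate as $n^{-s/N}$. We may assume $C_*\ge1$. Take $\kappa\le\min\{1/(2C_*),1/(2s)\}$, and apply Theorem \ref{patch} or Theorem \ref{point} with $L'=L/(2C_*)$ in place of $L$. Their hypotheses hold if $C$ is large and $\delta_0$ is small. The factors satisfy $\|G\|_*\le2\sqrt T\le1/\delta$. Replacing $L$ by $L'$ changes $n$ by a bounded factor, so \eqref{stab} gives
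\[
\E\le C\delta^{1/2}+Cn^{-s/N}.
\]
Since $n\le\delta^{-\kappa}L^{N+1}$ and $\kappa s/N\le1/4$, the second term dominates.
\end{proof}

\begin{Remark}
By Theorem \ref{lower}{\rm(c)}, the order in {\rm(c)} is the same for any fixed number $S$ of points, with constants depending on $S$. For $T=\delta^{-\kappa}$, parts {\rm(a)} and {\rm(c)} give H\"older rates in $\delta$. Factors of bounded rank remain limited to the order $L^{-s}$ even for such long experiments.
\end{Remark}

\subsection{Convergence of the Tikhonov Minimizer}
We use the functional of \cite{SBS}, with the misfit measured in $Y$:
\[
J_\gamma(F)=\frac12\|KF-\widetilde u\|_Y^2+\frac\gamma2\|F-F_0\|^2.
\]
It is continuous and strongly convex, so it has a unique minimizer $F_\gamma$ in the closed convex set $\mathcal F$. Inequality \eqref{ress} serves as a variational source condition, and the following deduction is standard; see \cite{HW}.

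\begin{Theorem}\label{tik}
Let $0<s\le1$ and $0<\zeta<2$. Assume \eqref{final}, with constants depending also on $\zeta$. Let $n^{-s/N}$ be one of the three rates in Theorem \ref{main}. Use, respectively, the factor $G_*$, a suitable factor of rank at most $R$ from Theorem \ref{patch}, or $G^y$. If $F^\dagger\in\mathcal F_s$, $\|F_0\|_{H^s}\le M$, $\|\widetilde u-KF^\dagger\|_Y\le\delta$ and $\gamma=\delta^\zeta$, then
\[
\|F_\gamma-F^\dagger\|\le Cn^{-s/N}.
\]
\end{Theorem}

\begin{proof}
Put $f=F_\gamma-F^\dagger$. The inequality $J_\gamma(F_\gamma)\le J_\gamma(F^\dagger)$ implies
\[
\tfrac12\|Kf\|_Y^2+\gamma\|f\|^2\le2\delta^2+2\gamma|(f,F^\dagger-F_0)|.
\]
Use \eqref{ress} with $L'=\zeta L/(4C_*)$ in place of $L$. In the finite rank case, choose the factor that corresponds to $L'$. Young's inequality gives
\[
\|f\|^2\le C\big(\delta^2/\gamma+\gamma e^{2C_*L'}+n^{-2s/N}\big)=C\big(\delta^{2-\zeta}+\delta^{\zeta/2}+n^{-2s/N}\big).
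\]
For small $\kappa$, the last term dominates.
\end{proof}

\section{Conclusions}\label{sec:end}
In the range \eqref{final}, the best spatial resolution for problem \eqref{prb} is of order $(TL^{N+1})^{-1/N}$ from an open part of the boundary and $(TL^2)^{-1/N}$ from one boundary point. Attaining the first order requires a factor whose rank is at least of order $TL$. For $s\le1$, both orders are reached by the Tikhonov functional with an $L^2$ penalty. The factors in the numerical experiments of \cite{SBS} are affine in time and so have rank two, which suggests testing factors of higher rank in such computations.

The results are asymptotic, and the constants have not been optimized. The constructions assume that $G$ can be prescribed throughout $\Omega$. The factor $G^y$ also uses the Green function of the medium and is only bounded and measurable in $x$. When the number $S$ of sensors grows with $L$, Theorem \ref{lower}(c) still gives a lower bound, but we have not determined when it is attained.

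\end{document}
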